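# The Diameter of Communities Shaped out of Triangles

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted Community Clustering (WCC) rates a community by its triangles. It was designed so that optimal communities are cohesive, and experiments associate high WCC with small diameter. We ask how far apart two members of a WCC-optimal community can be, and we answer the question up to constants.

The answer depends on the size $n$ of the community and on its *exposure* $K$, which compares the outside and inside connections of each member. The largest possible diameter has order $\log\log n+\min\{n,\sqrt K\}$. For bounded exposure, it is $2\log_\varphi\log_2 n+O(1)$, where $\varphi$ is the golden ratio, and this is tight up to the additive constant. In graphs of maximum degree $\Delta$, the largest diameter has order $\sqrt\Delta$, however large the graph is. In contrast, a high score does not bound the diameter: there are optimal communities with WCC tending to 1 and diameter polynomial in $n$.

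## 1. Introduction

A community is expected to be a group of vertices that are close to each other. Most community metrics do not mention distances, so any such closeness has to be a consequence of optimizing the metric. For modularity, closeness can fail badly: in a long ring of cliques, the optimal communities are long chains of cliques [6].

Prat-Pérez, Dominguez-Sal, Brunat and Larriba-Pey [1] proposed WCC to avoid communities of this kind. They showed that its optimal communities contain no bridges, and that it separates two cliques that share a vertex. They also measured the diameter of communities in real networks, divided by the logarithm of their size, and observed that it decreases as WCC grows. These results do not bound the diameter of an optimal community. We ask the following question.

> *How large can the diameter of a WCC-optimal community be?*

Our first contribution is an upper bound for every optimal community that contains a triangle. If no member has many more connections outside the community than inside, then the diameter is at most $2\log_\varphi\log_2 n+O(1)$. This is exponentially smaller than the logarithmic scale used in [1]. The bound needs no assumption on the degrees, the density or the origin of the graph.

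Our second contribution is a family of graphs that attains this bound. Hence the diameter is unbounded even for a community with no outside connections, and the golden ratio is intrinsic to the metric.

Our third contribution is the exact order of the effect of outside connections, which is the square root of the exposure. The examples showing this can have WCC arbitrarily close to 1.

Section 2 reviews earlier work. Section 3 formalizes the question and states the results. Section 4 compares WCC with modularity and conductance, and Section 5 concludes. The proofs are in the appendices.

## 2. Related Work

There are two relevant lines of work. The first one studies WCC itself. The metric and its structural properties were introduced in [1] and developed in the journal version [2], and these are the works closest to ours. Later papers give parallel and distributed heuristics [3, 4], and variants for overlapping communities [5]. We are not aware of any earlier bound, upper or lower, on the largest diameter of a WCC-optimal community.

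The second line studies what other metrics guarantee about their communities. Fortunato and Barthélemy [6] found the resolution limit of modularity. Traag, Waltman and van Eck [7] proved connectivity and density guarantees for the Leiden algorithm. Willson and Warnow [8] studied axioms for graph partitioning, and Krings and Blondel [9] bounded the size of communities for metrics with a resolution parameter. In community search, a small diameter is often an explicit objective [10], whereas here it is a consequence of the metric.

We borrow two standard techniques. The upper bound tests a community against its breadth-first cuts, as in the region growing of Leighton and Rao [12]. Region growing ordinarily gives logarithmic bounds, and the improvement here comes from the denominator of WCC. One step in Appendix C is a path argument in the style of Jerrum and Sinclair [13]. Our notion of exposure relaxes the strong communities of Radicchi et al. [11]. The term *ultra-small*, for distances of order $\log\log n$, comes from the study of scale-free random graphs [14].

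## 3. The Diameter of Optimal Communities

### 3.1 Problem Formalization

Let $G=(V,E)$ be a finite simple graph. Two vertices are *partners* if they lie in a common triangle of $G$. For $x\in V$ and $A\subseteq V$, let $vt(x,A)$ be the number of partners of $x$ in $A$. Let $t(x,A)$ be the number of triangles formed by $x$ and two vertices of $A$. We write $d(x)=vt(x,V)$ and $t(x)=t(x,V)$.

For $x\in A$, the metric of [1] is

$$
WCC(x,A)=\frac{t(x,A)}{t(x)}\cdot\frac{d(x)}{|A|-1+vt(x,V\setminus A)},
\tag{1}
$$

with value 0 if $t(x)=0$. Let $z(x,A)$ be the number of vertices of $A\setminus\{x\}$ that are not partners of $x$. Then the second factor of (1) equals

$$
\frac{d(x)}{d(x)+z(x,A)}.
\tag{2}
$$

In particular, $0\le WCC(x,A)\le1$.

We put $W(A)=\sum_{x\in A}WCC(x,A)$ and $WCC(A)=W(A)/|A|$. A partition $\mathcal P$ of $V$ is *optimal* if it maximizes $W(\mathcal P)=\sum_{A\in\mathcal P}W(A)$. Its parts are called *optimal communities*.

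Throughout, we consider only communities with $WCC(S)>0$, that is, communities that contain a triangle. This restriction is necessary, since every partition of a triangle-free graph is optimal. The *diameter* $\operatorname{diam}(S)$ is measured in the induced subgraph $G[S]$. We write $\varphi=(1+\sqrt5)/2$.

### 3.2 Exposure

Let $\deg_S(x)$ be the number of neighbors of $x$ in $S$. The *exposure* of $S$ is

$$
K(S)=\max\left\{\frac{vt(x,V\setminus S)}{\deg_S(x)}\;:\;x\in S,\ t(x,S)>0\right\}.
$$

A community that shares no triangle with the rest of the graph has exposure 0. A strong community in the sense of [11], in which every member has more neighbors inside than outside, has exposure less than 1. The exposure never exceeds the maximum degree of $G$.

### 3.3 Properties

**Property 1: Ultra-Small Diameter.** ***An optimal community of bounded exposure has doubly logarithmic diameter.***

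**Theorem 1.** *There is an absolute constant $C$ such that every optimal community $S$ with $n$ vertices and exposure $K$ is connected and satisfies*

$$
\operatorname{diam}(S)\le 2\log_\varphi\log_2 n+C\sqrt{K+1}.
$$

The golden ratio comes from two different reasons to cut a small ball $B_r$ out of $S$. Let $a_r$ be the fraction of the vertices that lie in the ball, and let $\mu_r$ be the share of the score carried by its triangles. The cut destroys a share of at most $\mu_{r+1}$.

The vertices far from the ball benefit from the cut, because they get rid of vertices that are not their partners. This forces $a_r\lesssim\mu_{r+1}$. The vertices in the ball also benefit, because their denominators shrink to at most the order of $|B_{r+1}|$. This forces $\mu_r\lesssim a_{r+1}\mu_{r+1}$. Together, the two conditions give $\mu_r\lesssim\mu_{r+1}\mu_{r+2}$, which is a Fibonacci recurrence for the logarithms.

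Only cuts along balls are needed in the proof, so the guarantee can be obtained without finding an optimal partition.

**Corollary 1.** *Any partition can be refined in polynomial time, without decreasing its WCC, so that every part containing a triangle satisfies the conclusion of Theorem 1.*

**Property 2: Golden Ratio Tightness.** ***The bound is attained, even by a community with no outside connections.***

**Theorem 2.** *There is an absolute constant $C'$ with the following property. For every $n\ge3$, there is a graph $G=(V,E)$ with at most $n$ vertices whose only optimal partition is $\{V\}$, and such that*

$$
\operatorname{diam}(V)\ge 2\log_\varphi\log_2 n-C'.
$$

**Property 3: Exposed Communities.** ***Outside triangles can hold a long community together, even when its score is almost perfect.***

**Theorem 3.** *For all integers $D\ge1$ and $s\ge2$, there is a graph whose only optimal partition contains a community $S$ such that:*

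1. *$|S|=s(D+1)$ and $\operatorname{diam}(S)=D$;*
2. *$K(S)\le10(D+1)^2$, and the graph has maximum degree at most $3s+14s(D+1)^2$;*
3. *every $x\in S$ satisfies*
$$
WCC(x,S)\ge 1-\frac{10(D+1)^2}{s}-\frac1{14(D+1)}.
$$

For instance, $s=(D+1)^3$ gives an optimal community with $n$ vertices, diameter $n^{1/4}-1$ and $WCC(S)\ge1-11n^{-1/4}$. By [1, Proposition 2], a community with $WCC(S)=1$ is a clique. Theorem 3 shows that this fact has no approximate version.

The three theorems answer our question.

**Corollary 2.**

1. *Among optimal communities with at most $n\ge4$ vertices and exposure at most $K\ge0$, the largest diameter is $\Theta(\log_2\log_2 n+\min\{n,\sqrt K\})$, with absolute constants.*
2. *For each fixed $K\ge 0$, this largest diameter is $2\log_\varphi\log_2 n+O(1)$.*
3. *Among optimal communities of graphs with maximum degree at most $\Delta\ge2$, the largest diameter is $\Theta(\sqrt\Delta)$.*

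### 3.4 Examples of Wide Communities

The graph of Theorem 2 consists of a large core and two tails. Each tail is a sequence of layers, and consecutive layers are completely joined. For a large constant $q$, the layer sizes, relative to the core, are proportional to

$$
q^{-2},\ q^{-3},\ q^{-6},\ q^{-10},\ q^{-17},\ \dots
$$

The layers become smaller along the tail, but their internal degrees grow. As a result, a tail vertex takes most of its partners from the next layer inwards, and at least half of its triangles from the next layer outwards, if there is one. Removing a tail vertex then costs the next layer inwards far more than that vertex could score anywhere else.

The community of Theorem 3 is a chain of cliques. Each of its members also closes many triangles with other communities. These triangles make $d(x)$ large, so the factor (2) is close to 1 and hardly penalizes the length of the chain.

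## 4. Comparison with Other Metrics

Neither conductance nor modularity satisfies Property 1. For conductance, as discussed in [1], the whole vertex set has the best value, whatever its diameter.

For modularity, take the ring of $k$ cliques of order 5, with consecutive cliques joined by one edge [6]. It has $11k$ edges. Cutting it into about $\sqrt k$ arcs of nearly equal length gives modularity $1-O(1/\sqrt k)$. A partition into $j$ parts cuts at least $j-1$ edges, so its modularity is at most $1-(j-1)/(11k)$.

Hence an optimal partition has $O(\sqrt k)$ parts, and one of them has $\Omega(\sqrt k)$ vertices. This part is connected, since otherwise splitting it would increase the modularity. Its diameter is therefore linear in its size, although its exposure is at most 1 and the degrees are bounded. By Corollary 2, WCC-optimal communities have bounded diameter in every graph of bounded degree.

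## 5. Conclusions and Future Work

We have determined the largest diameter of a WCC-optimal community in terms of its size and exposure, and in terms of the maximum degree of the graph. For bounded exposure, optimizing WCC gives much shorter distances than its definition suggests. For large exposure, neither optimality nor a score close to 1 prevents long communities.

The graphs of Theorem 2 have very unequal degrees, and it would be interesting to find the best leading constant for regular graphs. It is also open whether the variants of WCC for overlapping communities give a similar guarantee.

## References

[1] A. Prat-Pérez, D. Dominguez-Sal, J. M. Brunat and J.-L. Larriba-Pey. Shaping communities out of triangles. *CIKM*, 2012. arXiv:1207.6269.

[2] A. Prat-Pérez, D. Dominguez-Sal, J. M. Brunat and J.-L. Larriba-Pey. Put three and three together: triangle-driven community detection. *ACM TKDD*, 2016.

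[3] A. Prat-Pérez, D. Dominguez-Sal and J.-L. Larriba-Pey. High quality, scalable and parallel community detection for large real graphs. *WWW*, 2014.

[4] M. Saltz, A. Prat-Pérez and D. Dominguez-Sal. Distributed community detection with the WCC metric. arXiv:1411.0557.

[5] T. Garrels, A. Khodabakhsh, B. Y. Renard and K. Baum. LazyFox: fast and parallelized overlapping community detection in large graphs. arXiv:2210.03211.

[6] S. Fortunato and M. Barthélemy. Resolution limit in community detection. *PNAS*, 104, 2007.

[7] V. A. Traag, L. Waltman and N. J. van Eck. From Louvain to Leiden: guaranteeing well-connected communities. arXiv:1810.08473.

[8] J. Willson and T. Warnow. Axioms for distanceless graph partitioning. arXiv:2309.09386.

[9] G. Krings and V. D. Blondel. An upper bound on community size in scalable community detection. arXiv:1103.5569.

[10] X. Huang, L. V. S. Lakshmanan, J. X. Yu and H. Cheng. Approximate closest community search in networks. arXiv:1505.05956.

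[11] F. Radicchi, C. Castellano, F. Cecconi, V. Loreto and D. Parisi. Defining and identifying communities in networks. *PNAS*, 101, 2004.

[12] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 46, 1999.

[13] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM J. Comput.*, 18, 1989.

[14] R. Cohen and S. Havlin. Scale-free networks are ultrasmall. *Phys. Rev. Lett.*, 90, 2003.

## Appendix A. Proof of Theorem 1

Put $\kappa=K+1$ and $o(x)=vt(x,V\setminus S)$. Fix $u\in S$. Let $B_r$ be the ball of radius $r$ around $u$ in $G[S]$, with $B_r=\emptyset$ for $r<0$, and let $a_r=|B_r|/n$.

Splitting $S$ does not affect the score of any other community. Hence optimality gives

$$
W(B_r)+W(S\setminus B_r)\le W(S)\qquad\text{whenever }\emptyset\ne B_r\ne S.
\tag{3}
$$

This is the only consequence of optimality that we use.

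A *corner* is a pair $(x,T)$, where $T\subseteq S$ is a triangle and $x\in T$. We give each corner a *weight* and a *reduced weight*,

$$
\omega=\frac{d(x)}{t(x)\,(n-1+o(x))},\qquad
\tilde\omega=\omega\cdot\frac n{n+o(x)}.
$$

By (1), the weights add up to $W(S)>0$. Every corner satisfies $o(x)\le K\deg_S(x)\le Kn$, and so $\omega\le\kappa\tilde\omega$. We multiply all weights and reduced weights by one common constant, chosen so that the reduced weights add up to 1.

Let $\mu_r$ and $\Gamma_r$ be the total weight and the total reduced weight, respectively, of the corners with $T\subseteq B_r$. Then $\Gamma_r\le1$ and $\mu_r\le\kappa\Gamma_r$. Finally, put

$$
\Phi_r=\Gamma_r+a_r.
$$

This sequence is nondecreasing and is at most 2.

**Lemma 1.** *If $r\ge0$ and $a_{r+1}\le1/2$, then*

$$
\mu_r\le2\kappa\,a_{r+1}(\mu_{r+1}-\mu_r),
\tag{4}
$$

$$
\Gamma_r/2+a_r(1-\Gamma_{r+2})\le\mu_{r+1}-\mu_r.
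\tag{5}
$$

*Proof.* Split $S$ into $B_r$ and $S\setminus B_r$. A triangle that meets both parts lies in $B_{r+1}$ but not in $B_r$. Hence the corners destroyed by the split have total weight at most $\mu_{r+1}-\mu_r$.

Now consider a corner $(x,T)$ whose triangle lies within one part. Let $y$ be the number of vertices of the other part that are not partners of $x$. The second denominator in (1) falls from $n-1+o(x)$ to $n-1+o(x)-y$. The contribution of the corner therefore increases by

$$
\frac{\omega\,y}{n-1+o(x)-y}\ \ge\ \tilde\omega\,\frac yn\ \ge\ 0.
\tag{6}
$$

By (3), these increases add up to at most $\mu_{r+1}-\mu_r$.

If $T\subseteq B_r$, then all the neighbors of $x$ in $S$ lie in $B_{r+1}$. Thus $y\ge n-|B_{r+1}|\ge n/2$, and

$$
n-1+o(x)-y\le|B_{r+1}|+o(x)\le\kappa|B_{r+1}|.
$$

The increase is then at least $\omega/(2\kappa a_{r+1})$. Summing over these corners gives (4). By (6), the increase is also at least $\tilde\omega/2$.

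If $T\not\subseteq B_{r+2}$, then every vertex of $T$ is at distance at least $r+2$ from $u$. Thus $T\subseteq S\setminus B_r$ and $y=|B_r|$, so the increase is at least $\tilde\omega a_r$. Summing over both kinds of corners gives (5). ∎

The next lemma bounds the number of steps during which the ball is very small.

**Lemma 2.** *Let $\theta=1/(8\kappa^2)$. If $\Phi_p\le\theta$, then $p\le\log_\varphi\log_2n+3$.*

*Proof.* Since $n\ge3$, we may assume that $p\ge3$. For $r\le p$, we have $a_r\le1/8$, $\Gamma_r\le1/8$ and $\mu_r\le\kappa\theta$. Hence (5) gives

$$
a_r\le2\mu_{r+1}\qquad(0\le r\le p-2).
\tag{7}
$$

Combining (4) and (7), we get

$$
\mu_r\le4\kappa\,\mu_{r+1}\mu_{r+2}\qquad(0\le r\le p-3).
$$

Put $\psi_r=4\kappa\mu_r$. Then $\psi_r\le\psi_{r+1}\psi_{r+2}$ in this range, and $\psi_{p-1},\psi_{p-2}\le4\kappa^2\theta=1/2$. By induction,

$$
\psi_{p-j}\le2^{-F_j}\qquad(1\le j\le p),
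$$

where $F_1=F_2=1,\ F_3=2,\dots$ are the Fibonacci numbers.

On the other hand, (7) with $r=0$ gives $\psi_1\ge2\kappa a_0\ge1/n$. Therefore $\varphi^{p-3}\le F_{p-1}\le\log_2n$. ∎

The last lemma controls the remaining steps.

**Lemma 3.** *If $r\ge0$ and $a_{r+1}\le1/2$, then*

$$
\Phi_{r+2}-\Phi_{r-2}\ge\min\left\{\frac{\Phi_r}9,\ \sqrt{\frac{\Phi_r}{6\kappa}}\right\}.
$$

*Proof.* Let $\delta=\Phi_{r+2}-\Phi_{r-2}$. Consider a corner $(x,T)$ with $T\subseteq B_{r+1}$ and $T\not\subseteq B_r$. The vertex $x$ is at distance $r$ or $r+1$ from $u$, so its neighbors in $S$ lie in $B_{r+2}\setminus B_{r-2}$. Hence $o(x)\le Kn\delta$ and $\omega\le(1+K\delta)\tilde\omega$. Summing over these corners gives

$$
\mu_{r+1}-\mu_r\le(1+K\delta)(\Gamma_{r+1}-\Gamma_r)\le(1+K\delta)\delta.
$$

We also have $\Gamma_{r+2}\le\Gamma_r+\delta$ and $a_r\le1/2$. Thus (5) gives

$$
\mu_{r+1}-\mu_r\ \ge\ \frac{\Gamma_r}2+a_r(1-\Gamma_r)-\frac\delta2
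\ \ge\ \max\left\{\frac{\Gamma_r}2,a_r\right\}-\frac\delta2
\ \ge\ \frac{\Phi_r}3-\frac\delta2.
$$

Therefore $\kappa\delta^2+3\delta/2\ge\Phi_r/3$. One of the two terms on the left is at least $\Phi_r/6$, and the lemma follows. ∎

*Proof of Theorem 1.* Let $p\ge0$ be the first index with $\Phi_p>\theta$. By Lemma 2, it exists and satisfies $p\le\log_\varphi\log_2n+4$.

Starting from $p$, increase the radius in steps of four. Consider a step from $j$ to $j+4$ with $a_{j+3}\le1/2$. Apply Lemma 3 with $r=j+2$, and use $\Phi_{j+2}\ge\Phi_j$. There are two cases.

* We have $\Phi_{j+4}\ge\frac{10}9\Phi_j$.
* Otherwise $\Phi_{j+4}-\Phi_j\ge\sqrt{\Phi_j/(6\kappa)}$, and then
$$
\sqrt{\Phi_{j+4}}-\sqrt{\Phi_j}\ \ge\ \frac{1}{(1+\sqrt{10/9})\sqrt{6\kappa}}\ \ge\ \frac1{6\sqrt\kappa}.
$$

Since $\theta<\Phi_j\le2$ for all $j\ge p$, the first case occurs at most $\log_{10/9}(16\kappa^2)$ times. The second case occurs at most $6\sqrt{2\kappa}$ times. Hence $a_r>1/2$ for some

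$$
r\le\log_\varphi\log_2n+O(\sqrt\kappa).
$$

This holds for every center $u$, and any two subsets of $S$ with more than $n/2$ vertices intersect. Thus $G[S]$ is connected and has the stated diameter. ∎

## Appendix B. Proof of Theorem 2

Let $q\ge6$ be an integer, to be fixed at the end, and let $R\ge1$. The constants in the $O(\cdot)$ notation below are absolute. In particular, they do not depend on $q$ or $R$.

**Construction.** Define

$$
\sigma_0=1,\qquad\sigma_1=q^{-2},\qquad\sigma_{r+1}=\sigma_r\sigma_{r-1}/q,
$$

$$
h_0=1,\qquad h_r=\frac{q^{r-2}}{\sigma_{r-1}\sigma_r}\quad(r\ge1).
$$

Put $m=2h_R/\sigma_R$ and $\ell_r=m\sigma_r$. The $\sigma_r$ are decreasing powers of $q$, and the $h_r$ are increasing powers of $q$, with $h_1=q$. It follows that $m\ge2q^3$ and that $2h_r$ divides $\ell_r$ for $0\le r\le R$. For $r\ge1$, the definitions give

$$
\ell_r\ell_{r-1}=qm\,\ell_{r+1},\qquad
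\ell_{r+1}h_{r+1}=q\,h_r\ell_{r-1}.
\tag{8}
$$

The graph has $2R+2$ layers, in the order

$$
X_R,\dots,X_1,X_0,X_0',X_1',\dots,X_R'.
$$

Each of $X_r$ and $X_r'$ has $\ell_r$ vertices and induces a disjoint union of complete bipartite graphs $K_{h_r,h_r}$. Consecutive layers are completely joined, and there are no other edges.

The diameter is $2R+1$. Every edge lies in a triangle, so $d(x)$ is the degree of $x$. Every triangle consists of an edge inside a layer and a vertex of an adjacent layer.

We call $X_0\cup X_0'$ the *core* and the remaining vertices the *tails*. The core has $2m$ vertices, and the tails have at most $4m/q^2$ vertices in total. Hence $N=|V|$ satisfies $N=2m(1+O(1/q))$ and $N\le3m$.

**Triangle counts.** The layers $X_0$ and $X_0'$ induce perfect matchings. A vertex $x\in X_0$ has degree $m+1+\ell_1=m(1+O(1/q))$. It lies in:

* $m/2$ triangles with an edge of $X_0'$;
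* $m$ triangles with its mate in $X_0$ and a vertex of $X_0'$;
* $\ell_1+\ell_1q/2\le m/q$ triangles that meet $X_1$.

In particular, $3m/2\le t(x)\le 3m/2+m/q\le2m$.

For $y\in X_r$ with $1\le r<R$, we have

$$
\begin{aligned}
t(y)&=\frac{\ell_{r+1}h_{r+1}}2+\frac{\ell_{r-1}h_{r-1}}2+h_r(\ell_{r-1}+\ell_{r+1})\\
&\le\frac{\ell_{r+1}h_{r+1}}2+\frac52h_r\ell_{r-1}
\ \le\ \ell_{r+1}h_{r+1},
\end{aligned}
\tag{9}
$$

where the last step uses (8). The same counts hold for the primed layers.

Write $v(x)=WCC(x,V)=d(x)/(N-1)$. Then $v(x)=1/2+O(1/q)$ in the core, and $W(V)=m(1+O(1/q))$.

Let $\mathcal P$ be any partition with $W(\mathcal P)\ge W(V)$. We show that $\mathcal P=\{V\}$ when $q$ is large enough.

**Step 1: one part contains almost all the vertices.** For $A\in\mathcal P$, let $\alpha_A=|A\cap X_0|/m$ and $\beta_A=|A\cap X_0'|/m$. If $x\in A\cap X_0$, then $t(x,A)\le3\beta_Am/2+m/q$ and $z(x,A)\ge\alpha_Am-2$. By (1) and (2),

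$$
WCC(x,A)\le\frac{\beta_A}{1+\alpha_A}+O(1/q).
\tag{10}
$$

The symmetric bound holds in $X_0'$, and each tail vertex scores at most 1. Using $\alpha/(1+\alpha)\le(1+\alpha)/4$ and $\sum_A\alpha_A=\sum_A\beta_A=1$, we obtain

$$
\frac{W(\mathcal P)}m
\le\sum_A\left(\frac{\alpha_A\beta_A}{1+\alpha_A}+\frac{\alpha_A\beta_A}{1+\beta_A}\right)+O(1/q)
\le\frac12+\frac12\sum_A\alpha_A\beta_A+O(1/q).
$$

Hence $\sum_A\alpha_A\beta_A\ge1-O(1/q)$.

Let $M$ be a part with the largest $\alpha_M$. The last sum is at most $\alpha_M$, and it is also at most $\beta_M+(1-\alpha_M)$. Therefore $\alpha_M,\beta_M\ge1-O(1/q)$. The set $Z=V\setminus M$ thus has $O(m/q)$ vertices.

**Step 2: an upper bound on $W(\mathcal P)$.** Suppose that $Z$ has $c$ core vertices and $e$ tail vertices. Every part other than $M$ is contained in $Z$. By (10), each core vertex of $Z$ scores $O(1/q)$. The vertices of $Z$ therefore score at most $e+O(c/q)$ in total.

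For $y\in V$, let $\lambda(y)$ be the fraction of the triangles containing $y$ that meet $Z$. Thus $\lambda(y)=1$ for $y\in Z$. Put

$$
\Lambda=\sum_{y\in V}v(y)\lambda(y).
$$

For $y\in M$, formula (1) gives $WCC(y,M)\le(1-\lambda(y))\,d(y)/(N-1-|Z|)$. Hence

$$
W(M)\le(W(V)-\Lambda)\frac{N-1}{N-1-|Z|}
\le W(V)-\Lambda+\left(\tfrac12+O(1/q)\right)(c+e).
$$

Adding the scores of the vertices of $Z$, we get

$$
W(\mathcal P)-W(V)\le-\Lambda+\left(\tfrac12+O(1/q)\right)c+\left(\tfrac32+O(1/q)\right)e.
\tag{11}
$$

**Step 3: two lower bounds on $\Lambda$.** Let $\zeta=|Z\cap X_0|/m$ and $\zeta'=|Z\cap X_0'|/m$. Both are $O(1/q)$, and $c=(\zeta+\zeta')m$.

The set $Z$ meets at least $\zeta'm/2$ edges of $X_0'$. So every $y\in X_0$ lies in at least $3\zeta'm/2$ triangles that meet $Z$, and $\lambda(y)\ge(1-1/q)\zeta'$. The contribution of $X_0$ to $\Lambda$ is therefore at least

$$
\left(\tfrac12-O(1/q)\right)m\,\bigl(\zeta+(1-\zeta)(1-1/q)\zeta'\bigr)
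\ge\left(\tfrac12-O(1/q)\right)c.
$$

The same holds for $X_0'$, and so

$$
\Lambda\ge(1-O(1/q))\,c.
\tag{12}
$$

Next, let $0\le r<R$ and $e_{r+1}=|Z\cap X_{r+1}|$. Since $X_{r+1}$ induces an $h_{r+1}$-regular graph, $Z$ meets at least $e_{r+1}h_{r+1}/2$ of its edges. Every $y\in X_r$ forms a triangle with each of these edges. Writing $\ell_{-1}=m$, we have

$$
\lambda(y)\ge\frac{e_{r+1}h_{r+1}}{2t(y)},\qquad v(y)\ge\frac{\ell_{r-1}}{3m}\qquad(y\in X_r).
$$

For $r=0$, the contribution of $X_0$ to $\Lambda$ is thus at least

$$
m\cdot\frac13\cdot\frac{e_1q}{4m}=\frac q{12}\,e_1.
$$

For $r\ge1$, by (8) and (9), the contribution of $X_r$ is at least

$$
\ell_r\cdot\frac{\ell_{r-1}}{3m}\cdot\frac{e_{r+1}}{2\ell_{r+1}}=\frac q6\,e_{r+1}.
$$

Summing over the layers on both sides gives

$$
\Lambda\ge qe/12.
\tag{13}
$$

**Step 4: conclusion.** Take $3/4$ of (12) plus $1/4$ of (13), and substitute the result in (11):

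$$
W(\mathcal P)-W(V)\le-\left(\frac14-O(1/q)\right)c-\left(\frac q{48}-\frac32-O(1/q)\right)e.
$$

Fix $q$ to be a sufficiently large absolute constant. Both brackets are then positive, so $c=e=0$. Hence $\{V\}$ is the only optimal partition.

It remains to bound $N$. We have $\sigma_r=q^{1-u_r}$, where $u_0=1$, $u_1=3$ and $u_{r+1}=u_r+u_{r-1}$. By induction, $u_r\le2\varphi^r$. Thus

$$
N\le3m=\frac{6q^{R-2}}{\sigma_{R-1}\sigma_R^2}\le6q^{R+6\varphi^R}\le q^{8\varphi^R}.
$$

Given $n\ge q^{8\varphi}$, take the largest $R$ with $q^{8\varphi^R}\le n$. Then $R\ge\log_\varphi\log_2n-O(\log\log q)$, and the diameter is $2R+1$. For smaller $n$, a triangle suffices if $C'$ is large enough. ∎

## Appendix C. Proof of Theorem 3

**Construction.** Let $S=Y_0\cup\dots\cup Y_D$, where the $Y_j$ are disjoint sets of size $s$. Distinct vertices of $Y_i$ and $Y_j$ are adjacent when $|i-j|\le1$. Put $n=s(D+1)$ and $b=7s(D+1)^2$.

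For each $x\in S$, add $b$ new disjoint cliques of order 6, and join $x$ to two vertices of each of them. We call these the *private cliques* of $x$. Every $x\in S$ satisfies

$$
t(x)=t(x,S)+b,\qquad d(x)\ge2b\ge n,
$$

$$
\tfrac34s^2\le\binom{2s-1}2\le t(x,S)\le\binom{3s-1}2\le5s^2.
$$

Clearly, $\operatorname{diam}(S)=D$. The exposure is $2b/(2s-1)\le10(D+1)^2$, and the maximum degree is at most $3s+2b$. By (1) and (2),

$$
WCC(x,S)\ge1-\frac b{t(x,S)}-\frac n{2b}\ge1-\frac{10(D+1)^2}s-\frac1{14(D+1)}.
$$

This proves the three listed statements. We now show that $S$ and the private cliques form the only optimal partition.

**Step 1: every private clique is an optimal community.** A private clique $Q$ has $W(Q)=4+2\cdot\frac{10}{11}=\frac{64}{11}$.

Suppose that $Q$ is not a part of a partition $\mathcal P$, and consider one of its four vertices of degree 5. If the part of this vertex strictly contains $Q$, then it scores at most $5/6$. If its part misses a vertex of $Q$, then it scores at most $6/10$. Hence the vertices of $Q$ score at most $2+4\cdot\frac56=\frac{16}3$ in total, which is $\frac{16}{33}$ less than $W(Q)$.

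Replace $\mathcal P$ by the partition that consists of all the private cliques and the nonempty sets $A\cap S$, for $A\in\mathcal P$. For $x\in S$, the factor (2) does not decrease. Moreover, $x$ loses at most one triangle for each of its private cliques that was not a part of $\mathcal P$. Each such triangle is worth at most $1/b<16/33$ to $x$. The score therefore increases strictly, unless all the private cliques were already parts.

**Step 2: splitting $S$ decreases the score.** Let $\mathcal Q$ be a partition of $S$ into at least two parts. Let $\Pi>0$ be the number of ordered pairs of vertices that it separates. Let $\Theta$ be the number of triangles of $S$ that do not lie within one part.

Write $f(x,A)$ for the factor (2). For $x\in A\in\mathcal Q$, we have

$$
WCC(x,A)-WCC(x,S)=\frac{t(x,A)}{t(x)}\bigl(f(x,A)-f(x,S)\bigr)-\frac{t(x,S)-t(x,A)}{t(x)}f(x,S).
$$

Put $\tau=5s^2$. The quantities in this identity satisfy

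$$
\frac{t(x,A)}{t(x)}\le\frac\tau{\tau+b},\qquad
0\le f(x,A)-f(x,S)\le\frac{n-|A|}{2b},
$$

$$
t(x)\le\tau+b,\qquad f(x,S)\ge\frac12.
$$

Summing over $x\in S$, we obtain

$$
(\tau+b)\Bigl(\sum_{A\in\mathcal Q}W(A)-W(S)\Bigr)\le\frac{\tau\,\Pi}{2b}-\frac{3\Theta}2.
\tag{14}
$$

Let $p_j$ be the fraction of the pairs in $Y_j\times Y_{j+1}$ that are separated, and let $p=\sum_jp_j$. We bound $\Pi$ and $\Theta$ in terms of $p$.

Take independent uniform vertices of $Y_i$ and $Y_k$. If $i\ne k$, link them by a path through independent uniform vertices of the intermediate layers. If $i=k$, link them through a uniform vertex of an adjacent layer. If the two vertices are separated, then so are the endpoints of some edge of the path. By the union bound, this has probability at most $2p$. Hence $\Pi\le2pn^2$, and in particular $p>0$.

Each separated pair in $Y_j\times Y_{j+1}$ lies in $2s-2$ triangles of $Y_j\cup Y_{j+1}$. Each of these triangles contains exactly two pairs of $Y_j\times Y_{j+1}$, and different values of $j$ give different triangles. Hence $\Theta\ge ps^2(s-1)\ge ps^3/2$.

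The right side of (14) is therefore at most

$$
p\left(\frac{5s^2n^2}b-\frac34s^3\right)=ps^3\left(\frac57-\frac34\right)<0.\qquad∎
$$

## Appendix D. Proof of the Corollaries

*Corollary 1.* While some part $S$ has a ball that violates (3), split $S$ along that ball. Each split increases the score and the number of parts, so there are fewer than $|V|$ splits. There are at most $|V|^2$ balls to test in each round, and each test takes polynomial time. At the end, (3) holds for every part and every center. Appendix A then applies to each part that contains a triangle. ∎

*Corollary 2.* The upper bounds in statements 1 and 2 follow from Theorem 1 and from $\operatorname{diam}(S)<|S|$.

For the lower bounds, a triangle gives diameter 1, and Theorem 2 gives diameter at least $2\log_\varphi\log_2n-C'$. Both have exposure 0. This proves statement 2. For statement 1, we also apply Theorem 3 with $s=2$ and

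$$
D+1=\left\lfloor\min\{n/2,\sqrt{K/10}\}\right\rfloor,
$$

whenever this number is at least 2.

For statement 3, let $S$ be an optimal community of diameter $D$ in a graph of maximum degree at most $\Delta$. Then $|S|\le\Delta^{D+1}$ and $K(S)\le\Delta$. Theorem 1 gives

$$
D\le2\log_\varphi(D+1)+2\log_\varphi\log_2\Delta+C\sqrt{\Delta+1},
$$

and hence $D=O(\sqrt\Delta)$. Conversely, Theorem 3 with $s=2$ gives diameter $D$ with maximum degree at most $6+28(D+1)^2$. ∎
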